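# Sharp hardness results for approximately training neural networks with a linear output unit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximate minimization of quadratic training loss for two-layer networks with $k$ hidden units and a linear output unit whose weights have $\ell_1$ norm at most one. Fix the input dimension $n\ge2$, and let $k$ be part of the input. For threshold units, we show that additive error $k^{-1-1/n-\varepsilon}$ is NP-hard to achieve for every $\varepsilon>0$, whereas error $O(k^{-1-1/n})$ is achievable in polynomial time. For the $s$th power of the ReLU, with bounded inputs and hidden weights, the exact exponent is $1+(2s+1)/n$. For inputs on three affine subspaces of dimension $1\le d<n$, the exponent has $d$ in place of $n$, and hardness holds even for samples that some network fits exactly. We also treat threshold networks with fixed $k\ge2$ and unbounded dimension. On samples that can be fitted exactly, loss $(1-1/k)^2/4$ is achievable in polynomial time, and every smaller constant is NP-hard.

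## 1. Introduction

Several hardness results show that a two-layer network with real outputs cannot be trained efficiently to within some small tolerance. They do not say how large that tolerance can be. In this paper we determine it for networks with a bounded linear output unit. In every fixed dimension $n\ge2$, its exponent is the one that governs the approximation of arbitrarily wide networks by networks with $k$ units.

The first results on approximate training concern inputs of growing dimension. Jones [12] proved hardness for sigmoidal networks with a constrained linear output, at a tolerance of order $1/m$ for a sample of size $m$. For threshold hidden units, Vu [22] obtained a tolerance of order $k^{-3/2}n^{-3/2}$. Bartlett and Ben-David [4] removed the dependence on $n$ and $m$ for Boolean and sigmoid output units. They conjectured that this is also possible for a bounded linear output unit.

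Later work on classification gives much larger gaps. Khot and Saket [13] showed that intersections of two halfspaces are hard to learn weakly by any function of a constant number of halfspaces. Ghoshal and Saket [8] proved the same for noisy conjunctions, which implies the conjecture for noisy samples. Goel et al. [9] gave lower bounds for approximately training ReLU networks. All of these results need the dimension to grow.

Less is known in fixed dimension. There, one can enumerate the dichotomies of a threshold unit, and the greedy method of Lee, Bartlett and Williamson [15] attains excess loss $O(1/k)$. Froese and Hertrich [7] proved that exact training is NP-hard in the plane, for both threshold and ReLU units. They left open how the dimension and the number of hidden units affect additive approximation.

A candidate answer comes from approximation theory. Barron [3] showed that a network of bounded output weight can be approximated by $k$ units with squared error $O(1/k)$. Makovoz [16] improved this to $O(k^{-1-1/n})$. Siegel and Xu [21] showed that, for the $s$th power of the ReLU, the sharp exponent is $1+(2s+1)/n$. Their lower bound exhibits targets for which no good $k$-unit network exists. It does not prevent an algorithm from finding a much better network when there is one.

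Our main result is that, for fixed $n\ge2$ and growing $k$, improving on this exponent is NP-hard. This remains true if the learner may use output weights polynomially large in $k$, and if the optimal loss is smaller than the hardness gap by a power of $k$. A deterministic algorithm attains the exponent on every sample. For bounded-weight networks, this answers the question of Froese and Hertrich up to a factor $k^\varepsilon$. If the inputs lie on three affine subspaces of dimension $d<n$, the sharp exponent is $1+(2s+1)/d$, and hardness holds with optimal loss exactly zero.

The reduction superimposes many copies of a small planar matching problem, spread through the space of hyperplanes. The copies cross one another, so they cannot be analyzed on separate parts of the sample. Instead we use nearly orthogonal test functions, each of which responds only to units near one hyperplane. Ridge functions with vanishing moments are also used in the approximation lower bounds of [21], and Wang [23] uses a related localization argument. The planar problem is a form of covering points by lines, whose hardness goes back to Megiddo and Tamir [18].

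Finally, we return to the setting of the conjecture in [4]: threshold units, fixed $k$, unbounded dimension, and samples that can be fitted exactly. We show that the optimal constant there is $(1-1/k)^2/4$.

## 2. Preliminary definitions and notation

### 2.1. Networks with a linear output unit

For an integer $s\ge0$, let $\sigma_s(u)=u^s$ for $u\ge0$ and $\sigma_s(u)=0$ for $u<0$, with $0^0=1$. Thus $\sigma_0$ is the threshold function and $\sigma_1$ is the ReLU. A *unit* is a function on $[-1,1]^n$ of the form
$$\phi(x)=\sigma_s(w\cdot x+w_0),\qquad (w,w_0)\in[-1,1]^{n+1}.$$
For $s=0$, the bounds on inputs and hidden weights lose no generality.

Let $\mathcal N_n^{s,k}(W)$ be the class of functions
$$f=v_0+\sum_{i=1}^k v_i\phi_i,\qquad \sum_{i=1}^k|v_i|\le W,$$
where the $\phi_i$ are units and $v_0\in\mathbf R$. We call $\sum_{i\ge1}|v_i|$ the *weight* of the network.

### 2.2. Samples and approximation error

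A *sample* $S$ is a sequence of $m$ rational examples $(x_i,y_i)\in[-1,1]^n\times[-1,1]$. Write
$$\|f\|_S^2=\frac1m\sum_i f(x_i)^2,\qquad \operatorname{err}_S(f)=\frac1m\sum_i(y_i-f(x_i))^2 .$$
Let $\operatorname{opt}_k(S)$ be the infimum of $\operatorname{err}_S$ over $\mathcal N_n^{s,k}(1)$. The *additive error* of $f$ is $\operatorname{err}_S(f)-\operatorname{opt}_k(S)$. When $\operatorname{opt}_k(S)=0$, this equals the relative error used in [4].

For $1\le d\le n$, we call $S$ *$d$-dimensional* if its inputs lie in a union of three affine subspaces of dimension $d$. Every sample is $n$-dimensional.

## 3. Results

We state the results here and prove them in Sections 4 and 5. In the first problem the dimension is fixed and the number of units varies.

**Min Linear Loss.**
*Given:* Fixed integers $n\ge2$, $1\le d\le n$ and $s\ge0$.
*Input:* A $d$-dimensional sample $S$, and an integer $k$ in unary.
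*Goal:* Find $f\in\mathcal N_n^{s,k}(1)$ minimizing $\operatorname{err}_S(f)$.

Put
$$\alpha=1+\frac{2s+1}{d}.$$

**Theorem 1.** *Fix $n,d,s$ as above, $\varepsilon>0$ and $A\ge0$. There is $\delta>0$ such that, given a $d$-dimensional sample $S$, an integer $k$ in unary and a rational $\Gamma\ge k^{-\alpha-\varepsilon}$, it is NP-hard to distinguish the following cases.*

1. *Some $f\in\mathcal N_n^{s,k}(1)$ has $\operatorname{err}_S(f)\le k^{-\delta}\Gamma$. If $d<n$, some such $f$ has $\operatorname{err}_S(f)=0$.*
2. *Every $f\in\mathcal N_n^{s,k}(k^A)$ has $\operatorname{err}_S(f)>2\Gamma$.*

*In particular, it is NP-hard to solve* Min Linear Loss *with additive error at most $k^{-\alpha-\varepsilon}$.*

The exponent is optimal for every $n$, $d$ and $s$.

**Theorem 2.** *For fixed $n,d,s$, a deterministic polynomial time algorithm solves* Min Linear Loss *with additive error at most $Ck^{-\alpha}$, where $C$ depends only on $n$ and $s$.*

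For example, on arbitrary samples in the plane, the critical error is $k^{-3/2}$ for threshold units and $k^{-5/2}$ for ReLUs, up to a factor $k^\varepsilon$.

In the second problem the number of units is fixed and the dimension varies.

**Min $k$-Linear Loss.**
*Given:* A fixed integer $k\ge2$.
*Input:* A sample $S$, in any dimension $n$, that is fitted exactly by some function in $\mathcal N_n^{0,k}(1)$.
*Goal:* Find $f\in\mathcal N_n^{0,k}(1)$ minimizing $\operatorname{err}_S(f)$.

**Theorem 3.** *Fix $k\ge2$.*

1. *For every $\varepsilon>0$, it is NP-hard to achieve loss at most $\frac14(1-1/k)^2-\varepsilon$ in* Min $k$-Linear Loss. *This holds even if the learner may output any real function of a fixed number $K$ of threshold units.*
2. *Loss at most $\frac14(1-1/k)^2$ is achievable in polynomial time, with one hidden unit.*

## 4. Reductions

### 4.1. Learning in fixed dimension: Min Linear Loss

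We reduce from the following problem.

**Midpoint Matching.**
*Input:* Three sets $P_{-1},P_0,P_1$, each consisting of $p$ positive integers written in unary.
*Question:* Is there a *perfect matching*, that is, a collection of $p$ triples $(a_{-1},a_0,a_1)\in P_{-1}\times P_0\times P_1$ with $a_{-1}+a_1=2a_0$ that uses every element of every set once?

**Theorem 4** (Hulett, Will and Woeginger [11]). Midpoint Matching *is NP-complete.*

This is their result on numerical matching with distinct integers, after doubling the summands. It also follows from the hardness of partitioning the edges of a tripartite graph into triangles [6]. Number the vertices of each part by positive integers below $\nu$, and encode the three kinds of edges $ij$, $il$, $jl$ by $2(j\nu-i)$, $l\nu^2-i$, $2(l\nu^2-j\nu)$. The admissible triples are then exactly the triangles.

It suffices to prove Theorem 1 for $d=n$ and $d=n-1$. For smaller $d$, carry out the construction in $\mathbf R^{d+1}$ and pad the inputs with zeros.

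Given an instance, let $H$ be twice its largest integer, and put
$$E_j=P_j+\{0,H,\dots,sH\},\qquad T=|E_j|=(s+1)p .$$
If $(E_{-1},E_0,E_1)$ has a perfect matching, then so does the original instance. Indeed, $|a_{-1}+a_1-2a_0|<H$ for all $a_j\in P_j$. Hence a matched triple whose middle element lies in $P_0+sH$ has its other elements in $P_{-1}+sH$ and $P_1+sH$.

**Parameters.** Let $b_0=3+(2s+1)(6s+17)$ and $M=\lceil b_0/\varepsilon\rceil$. For an integer $Q\ge(s+1)H$, set
$$R=Q^M,\qquad k=TR^d,\qquad \kappa=\frac1{2^spR^d},\qquad h=\frac1{Q^4R},$$
$$\eta_0=Q^{-6s-9},\qquad \lambda=\frac{h\eta_0}{Q^4},\qquad \Delta=Q^2\lambda,\qquad \Lambda=\kappa^2R^d\lambda^{2s+1}.$$
The numbers $k,\kappa^{-1},\lambda^{-1},\eta_0^{-1}$ are bounded by fixed powers of $Q$. We can therefore fix an integer $r>s$, depending only on $n,s,M,A$, such that
$$k^{2A+1}Q^{s-r}\le\kappa^2\lambda^{2s+1}\eta_0. \tag{1}$$
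In this subsection, $C$ denotes constants that may depend on $n,s,M,r$, but not on $Q$ or the instance. We take $Q$ to be the larger of $(s+1)H$ and a sufficiently large constant.

Following Behrend [5], let
$$Z=\Big\{\sum_{i<M}u_i(2Q)^i+(2Q)^M\sum_{i<M}u_i^2:\ u_0,\dots,u_{M-1}\in\{0,\dots,Q-1\}\Big\}.$$
Then $|Z|=R$, $0\in Z$ and $Z\subseteq[0,Q^3R]$. If $z+z''=2z'$ for elements of $Z$, there are no carries in the first $M$ digits. The digit vectors therefore satisfy $u+u''=2u'$ and $|u|^2+|u''|^2=2|u'|^2$, which forces $z=z'=z''$.

Write an input as $x=(\xi,t)\in\mathbf R^{n-1}\times\mathbf R$. The copies of the instance are indexed by a set $\mathcal K$ of $R^d$ vectors $c=(c_0,\dots,c_{n-1})$, and the inputs lie in slabs of half-width $\eta$:

- if $d=n$, take $\mathcal K=Z^n$ and $\eta=\eta_0$;
- if $d=n-1$, take $\mathcal K=\{c\in Z^n:c_1=0\}$ and $\eta=0$.

Copy $c$ will lie near the hyperplane $t=\ell_c(\xi)$, where
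$$\ell_c(\xi)=h(c_0+c_1\xi_1+\dots+c_{n-1}\xi_{n-1}).$$
All coefficients of $\ell_c$ lie in $[0,1/Q]$.

**The inputs.** Give $\Omega=\{-1,0,1\}\times[-1,1]^{n-1}\times[-1,1]$ the uniform probability measure, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The point $(j,z,t)\in\Omega$ represents the input
$$(\pi_j(z),t),\qquad \pi_j(z)=(j/2+\eta z_1,z_2,\dots,z_{n-1}).$$
In this way we regard functions of the input as functions on $\Omega$. We call the part of $\Omega$ with first coordinate $j$ *slab $j$*.

Divide each slab into $Q^{rn}$ equal cubes. The inputs of $S$ are the inputs represented by their centers, counted with multiplicity. If $\eta=0$ they lie on three hyperplanes, so $S$ is $d$-dimensional in both cases.

**Lemma 1.** *Suppose that on each slab $F$ agrees with a network whose weight and bias are at most $W$ in absolute value. Then $\big|\|F\|_S^2-\|F\|^2\big|\le CW^2Q^{-r}$.*

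**Proof.** Expand $F^2$. A product of at most two units is bounded by $C$. It varies by at most $CQ^{-r}$ on each cube that is not met by a hyperplane at which one of the units switches. Such hyperplanes meet at most a $CQ^{-r}$ fraction of the cubes. □

**The labels.** Define
$$B(u)=\sum_{i=0}^s(-1)^i\binom si\sigma_s(u-iH\Delta).$$
This function vanishes for $u<0$ and is constant for $u\ge sH\Delta$. It equals $(H\Delta)^s$ times a dilate of a fixed function of bounded variation. Since $H\Delta\le Q^3\lambda$, we have $|B|\le1$ and
$$\int_{\mathbf R}|B(u-\zeta)-B(u)|^2\,du\le C(Q^3\lambda)^{2s}|\zeta|. \tag{2}$$

For $c\in\mathcal K$ and integers $1\le a\le Q$, $|q|\le Q$, define $D_{c,a,q}$ on slab $j$ by
$$D_{c,a,q}=B\big(t-\ell_c(\xi)-a\Delta-q\Delta(\xi_1-j/2)\big)-B\big(t-\ell_c(\xi)-a\Delta\big).$$
Choose signs $\omega_c\in\{-1,1\}$ so that
$$\sum_{a,q}\Big\|\sum_c\omega_cD_{c,a,q}\Big\|_S^2\le\sum_{c,a,q}\|D_{c,a,q}\|_S^2. \tag{3}$$
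To do this, view $(D_{c,a,q})_{a,q}$ as one vector for each $c$. Add these vectors in turn, signing each so that its inner product with the current sum is nonpositive.

The labels on slab $j$ are the values of
$$y=\kappa\sum_{c\in\mathcal K}\omega_c\sum_{a\in P_j}B\big(t-\ell_c(\xi)-a\Delta\big).$$
They lie in $[-1,1]$. Expanding $B$ gives
$$y=\sum_{c\in\mathcal K}\sum_{e\in E_j}v_{jce}\,\sigma_s\big(t-\ell_c(\xi)-e\Delta\big),\qquad |v_{jce}|\ge\kappa,\quad\sum_{c,e}|v_{jce}|=1. \tag{4}$$
The construction uses exact rational arithmetic and takes time polynomial in $Q$.

**Lemma 2.** *If the instance has a perfect matching, then some $f\in\mathcal N_n^{s,k}(1)$ has $\operatorname{err}_S(f)\le\Lambda/Q^2$. If $\eta=0$, this $f$ has zero loss.*

**Proof.** For each matched triple let $q=a_1-a_{-1}$, so that $a_0+qj/2=a_j$ for $j=-1,0,1$. Set
$$f=\kappa\sum_c\omega_c\sum_{\text{triples}}B\big(t-\ell_c(\xi)-\Delta(a_0+q\xi_1)\big).$$
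This network has $(s+1)pR^d=k$ units and weight $1$. On slab $j$,
$$f-y=\kappa\sum_{\text{triples}}\sum_c\omega_cD_{c,a_j,q}.$$
If $\eta=0$, every term vanishes. Otherwise, (2), Lemma 1 and (1) give
$$\|D_{c,a,q}\|_S^2\le C(Q^3\lambda)^{2s+1}\eta_0 .$$
Different triples have different values of $a_j$. By the Cauchy–Schwarz inequality and (3),
$$\operatorname{err}_S(f)\le\kappa^2p\cdot3Q^2R^d\cdot C(Q^3\lambda)^{2s+1}\eta_0\le CQ^{6s+6}\eta_0\Lambda\le\Lambda/Q^2.\qquad\square$$

**Test functions.** For the converse we need to detect whether a network has a unit near a given hyperplane. Let $\psi(\tau)=(-1)^i\binom ri$ for $\tau\in[-i,1-i)$, $i=0,\dots,r$, and let $\psi=0$ elsewhere. Since $r$th differences annihilate polynomials of degree less than $r$,
$$\int\psi(\tau)\tau^i\,d\tau=0\quad(0\le i<r),\qquad\text{while}\qquad\int\psi(\tau)\sigma_s(\tau)\,d\tau=\frac1{s+1}. \tag{5}$$
Let $\chi(z)=\prod_i(1-z_i^2)^{r+1}$ on $[-1,1]^{n-1}$, and let $\chi=0$ elsewhere. This function has $r$ continuous derivatives.

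**Lemma 3.** *Let $0\le s'\le s$, $\tilde\chi\in\{\chi,\chi^2\}$ and $|\beta|\le1$. Let $L$ be an affine function with $\max_{[-1,1]^{n-1}}|L|\ge Q|\beta|$. Then*
$$\Big|\iint\tilde\chi(z)\psi(\tau)\,\sigma_{s'}\big(\beta\tau-L(z)\big)\,d\tau\,dz\Big|\le CQ^{s'-r}.$$

**Proof.** If $\beta=0$, the integral vanishes by (5). Otherwise write $L(z)=l_0+l\cdot z$. If $|l_0|>\|l\|_1+r|\beta|$, then $\beta\tau-L(z)$ has constant sign on the support of $\tilde\chi\psi$. The last factor is then a polynomial of degree less than $r$ in $\tau$, and the integral again vanishes.

In the remaining case, $Q|\beta|\le2\|l\|_1+r|\beta|$. As $Q\ge2r$, a coordinate $l_i$ of $l$ with largest absolute value satisfies $|l_i|\ge Q|\beta|/(4n)$. Put
$$F(u)=\int\tilde\chi(z)\,\sigma_{s'}(u-L(z))\,dz.$$
Translating $z_i$ by $u/l_i$ moves the dependence on $u$ into $\tilde\chi$. Hence $F$ has $r$ continuous derivatives, and
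$$F^{(r)}(u)=l_i^{-r}\int\partial_i^r\tilde\chi(z)\,\sigma_{s'}(u-L(z))\,dz .$$
For $|u|\le r|\beta|$ we have $|u-L(z)|\le6\|l\|_1$ on the cube, so $|F^{(r)}(u)|\le C|l_i|^{s'-r}$. Taylor's theorem and (5) now give
$$\Big|\int\psi(\tau)F(\beta\tau)\,d\tau\Big|\le C|\beta|^r|l_i|^{s'-r}\le CQ^{s'-r}.\qquad\square$$

For an affine function $\ell$ of $\xi$, put
$$|\ell|_j=\max_{z\in[-1,1]^{n-1}}|\ell(\pi_j(z))|=|\ell(j/2,0,\dots,0)|+\eta|\partial_1\ell|+\sum_{i\ge2}|\partial_i\ell|. \tag{6}$$
There are $3k$ *tests*, indexed by $(j,c,e)$ with $c\in\mathcal K$ and $e\in E_j$. The test $(j,c,e)$ has *height* $\ell=\ell_c+e\Delta$. It is the function
$$g(j,z,t)=\chi(z)\,\psi\!\left(\frac{t-\ell(\pi_j(z))}{\lambda}\right)$$
on slab $j$, extended by zero to the other slabs. This expression vanishes for $|t|\ge1$, so integrals over $t$ may be taken over $\mathbf R$.

A unit $\sigma_s(bt-L(\xi))$ *touches* this test if $|L-b\ell|_j<Q|b|\lambda$. In that case $b\ne0$. Substituting $t=\ell+\lambda\tau$ and applying Lemma 3 with $\beta=b\lambda$ shows that
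$$|\langle g,\phi\rangle|\le CQ^{s-r}\quad\text{for every unit $\phi$ that does not touch $g$.} \tag{7}$$

**Lemma 4.**
*(a) The heights of two different tests on slab $j$ are at distance at least $Q^2\lambda$ in $|\cdot|_j$. In particular, a unit touches at most one test on each slab.*

*(b) If a unit touches tests $(j,c^{(j)},e_j)$ for $j=-1,0,1$, then the three vectors $c^{(j)}$ are equal and $e_{-1}+e_1=2e_0$.*

**Proof.** (a) Heights within one copy differ by at least $\Delta=Q^2\lambda$. For $c\ne c'$, formula (6) gives $|\ell_c-\ell_{c'}|_j\ge h\eta_0=Q^4\lambda$. The offsets $e\Delta$ change this distance by at most $Q^3\lambda$.

(b) For each $j$, the affine function $L/b$ is within $Q\lambda$ of the $j$th height in $|\cdot|_j$. Comparing slopes in (6), and using $h\eta_0>2Q\lambda$, shows that the vectors $c^{(j)}$ agree in coordinates $1,\dots,n-1$. (When $\eta=0$, coordinate $1$ is zero by definition.)

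Now take the second difference of $L/b$ at the three points $(j/2,0,\dots,0)$. It is zero, so
$$\big|h\,(c_0^{(-1)}+c_0^{(1)}-2c_0^{(0)})+\Delta\,(e_{-1}+e_1-2e_0)\big|<4Q\lambda .$$
The second term has absolute value at most $2Q^3\lambda$, and $h\ge Q^4\lambda$. Thus the integer multiplying $h$ is zero, and the choice of $Z$ makes the three $c_0^{(j)}$ equal. Since $\Delta>4Q\lambda$, the integer multiplying $\Delta$ is also zero. □

**Lemma 5.** *If the instance has no perfect matching, then every $f\in\mathcal N_n^{s,k}(k^A)$ has $\operatorname{err}_S(f)>2\Lambda/Q$.*

**Proof.** Assign each test touched by some unit of $f$ to one such unit. By Lemma 4, the units assigned three tests define disjoint admissible triples, each within one copy. The sets $E_j$ have no perfect matching, so each copy contains at most $T-1$ of these triples. The number of touched tests is therefore at most
$$2k+(T-1)R^d=3k-R^d .$$
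Choose a set $I$ of exactly $R^d$ untouched tests, and let
$$G=\sum_{(j,c,e)\in I}\operatorname{sign}(v_{jce})\,g_{jce}.$$

We first bound $\langle y-f,G\rangle$ from below. By (5), the inner product of $g_{jce}$ with its own unit in (4) is $\gamma\lambda^{s+1}$, where
$$\gamma=\frac{\int\chi}{3\cdot2^n(s+1)}>0.$$
By Lemma 4(a), no other unit in the expression (4) for slab $j$ touches $g_{jce}$. Tests are orthogonal to constants. Hence (7) and (1) give
$$\langle y-f,G\rangle\ge R^d\big(\gamma\kappa\lambda^{s+1}-C(1+k^A)Q^{s-r}\big)\ge\tfrac12\gamma R^d\kappa\lambda^{s+1}.$$

Next we bound $\|G\|$. Each test has $\|g\|^2\le C\lambda$, and tests on different slabs are orthogonal. Let $g,g'$ be different tests on slab $j$, with heights $\ell,\ell'$. The function $\psi$ is a fixed linear combination of the steps $\sigma_0(\tau+i)$, $-1\le i\le r$. Expand $g'$ in this way, and apply Lemma 3 with
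$$\tilde\chi=\chi^2,\qquad s'=0,\qquad\beta=1,\qquad L=\lambda^{-1}(\ell'-\ell)\circ\pi_j-i .$$
Its hypothesis holds by Lemma 4(a), because $Q^2-r\ge Q$. We obtain $|\langle g,g'\rangle|\le CQ^{-r}$. By (1),
$$\|G\|^2\le CR^d\lambda+CR^{2d}Q^{-r}\le CR^d\lambda .$$

The Cauchy–Schwarz inequality now yields $\|y-f\|^2\ge\Lambda/C$. If the bias of $f$ exceeds $2+(n+1)^sk^A$ in absolute value, then its loss is at least $1$ and we are done. Otherwise, Lemma 1 and (1) give
$$\operatorname{err}_S(f)\ge\Lambda/C-Ck^{2A}Q^{-r}\ge\Lambda/C-C\eta_0\Lambda>2\Lambda/Q.\qquad\square$$

**Proof of Theorem 1.** Put $\Gamma=\Lambda/Q$ and $\delta=1/(Mn+1)$. Since $k\le Q^{Mn+1}$, Lemmas 2 and 5 give the two cases of the theorem. It remains to bound $\Gamma$. We have
$$\kappa^2R^d\ge\frac1{Q^2k},\qquad \lambda=R^{-1}Q^{-6s-17},\qquad R\le k^{1/d},\qquad Q\le k^{1/M}.$$
Therefore
$$\Gamma\ge k^{-1}R^{-(2s+1)}Q^{-b_0}\ge k^{-\alpha-b_0/M}\ge k^{-\alpha-\varepsilon}.\qquad\square$$

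### 4.2. Learning with a fixed number of units: Min $k$-Linear Loss

We use close pairs of differently labeled points, as in [4]. As in [13], we build the consistency constraints of a label cover instance into the input space.

**Theorem 5** (Arora et al. [2], Raz [19]). *For every $\delta>0$ there is a finite alphabet $\Sigma$ with the following property. Given a bipartite graph and a map $\pi_e:\Sigma\to\Sigma$ for each edge, say that a labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. It is NP-hard to distinguish instances in which some labeling satisfies every edge from those in which no labeling satisfies more than a $\delta$ fraction.*

Given such an instance, introduce real variables $z_{u,a,b}$ for left vertices $u$, labels $a\in\Sigma$ and $b\in[k]$. Let $\mathcal A$ be the affine space defined by two conditions:

- $\sum_{a,b}z_{u,a,b}=1$ for every $u$;
- for every right vertex $v$ and label $a'$, the sum $\sum_{a\in\pi_e^{-1}(a')}\sum_b z_{u,a,b}$ is the same for all edges $e=(u,v)$.

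A labeling $\ell$ that satisfies every edge gives $k$ points $z^1,\dots,z^k\in\mathcal A$. The point $z^b$ has $z^b_{u,\ell(u),b}=1$ for all $u$, and its other entries are zero. We may therefore reject the instance if $\mathcal A$ is empty.

Fix a constant $J$. A *query* is generated as follows. Choose a uniform edge, with left endpoint $u$. For each $a\in\Sigma$, choose $b(a)\in[k]$ and $r(a)\in[J]$ uniformly and independently. The query is the linear form
$$q(z)=\sum_a r(a)\,z_{u,a,b(a)} .$$
There are polynomially many equally likely outcomes. For the points above, $q(z^b)\ge1$ for exactly one $b$, and $q(z^b)=0$ for the others.

**Lemma 6.** *Suppose that no labeling satisfies more than a $\delta$ fraction of the edges. Then, for all $z\in\mathcal A$ and $\mu\in\mathbf R$,*
$$\Pr[q(z)=\mu]\le\rho:=J\delta+(1-1/k)^J+1/J.$$

**Proof.** Let $\Sigma_u$ be the nonempty set of labels $a$ for which some $z_{u,a,b}$ is nonzero. Give each right vertex a label whose common sum is nonzero, and label each $u$ uniformly from $\Sigma_u$. An edge at $u$ is satisfied with probability at least $1/|\Sigma_u|$. Hence at most a $J\delta$ fraction of the edges have $|\Sigma_u|\le J$.

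If $|\Sigma_u|>J$, then all the numbers $z_{u,a,b(a)}$ vanish with probability at most $(1-1/k)^J$. If one of them is nonzero, condition on everything except its coefficient $r(a)$. At most one value of that coefficient gives $q(z)=\mu$. □

**Proof of Theorem 3(1).** Choose a rational affine parametrization $w\mapsto z(w)$ of $\mathcal A$, and write $q(z(w))=t_q+w\cdot\xi_q$. Consider the equations $t_q+w\cdot\xi_q+w_0=0$ in the unknowns $(w,w_0)$. By Cramer's rule, every inconsistent subsystem has a linear combination equal to $1=0$, with coefficients of polynomial bit length. So we can compute $\theta\in(0,1)$, of polynomial bit length, such that every subsystem solvable to within $\theta$ is solvable exactly.

For each query, include the two examples
$$\big((\xi_q,t_q+\theta),\,1\big),\qquad\big((\xi_q,t_q-\theta),\,1/k\big).$$
Inputs and hidden weights can afterwards be rescaled to lie in $[-1,1]$.

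If all edges can be satisfied, write $z^b=z(w^b)$. The network $\frac1k\sum_b\sigma_0(t+w^b\cdot\xi)$ fits every example.

In the other case, consider a threshold unit that separates some of the pairs. Its coefficient of $t$ is nonzero. Dividing by that coefficient gives a solution, to within $\theta$, of the equations of all pairs that it separates. By the choice of $\theta$ and Lemma 6, these form at most a $\rho$ fraction of the pairs.

A function of $K$ units is therefore constant on at least a $1-K\rho$ fraction of the pairs. Its average loss on each of them is at least $\frac14(1-1/k)^2$. Choose $J$, and then $\delta$, so that $K\rho<\varepsilon$. □

## 5. Matching algorithms

### 5.1. Learning in fixed dimension

We first optimize over networks of unrestricted width, and then remove units by a form of pipage rounding [1]. The geometric ingredient is a distribution-free form of the estimates behind the rates in [16, 21]. Its proof uses the device of mixing an empirical measure with a uniform one, as in [17, 20]. In this subsection, constants depend only on $n$ and $s$.

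**Theorem 6** (Haussler [10]). *Let $\nu$ be a probability measure and $0<\delta\le1$. In a class of sets of VC-dimension $d$, any family whose pairwise symmetric differences have $\nu$-measure at least $\delta$ has size $O_d(\delta^{-d})$.*

The halfspaces of $\mathbf R^d$ in which a specified coordinate has a coefficient of a specified nonzero sign form a class of VC-dimension $d$. There are $2d$ such classes. Hence all halfspaces, together with $\emptyset$ and $\mathbf R^d$, have a $\delta$-cover of size $O(\delta^{-d})$.

**Lemma 7.** *There is a constant $C_1$ with the following property. Let $S$ be $d$-dimensional, and let $\phi_1,\dots,\phi_N$, $N\ge2$, be units or negatives of units. Then some $u\in\mathbf R^N$ satisfies*
$$\sum_iu_i=0,\qquad\Big\|\sum_iu_i\phi_i\Big\|_S^2<C_1N^{-(2s+1)/d}\,\|u\|_2^2 .$$

**Proof.** We first construct, for $0<\delta\le1$, a space $V$ of functions on the sample such that $\dim V=O(\delta^{-d})$ and every unit has squared distance $O(\delta^{2s+1})$ from $V$. By partitioning the inputs and taking a direct sum, it suffices to treat one affine subspace $F$.

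The inputs in $F$ lie in a ball of radius $\sqrt n$ in $F$. Let $\nu$ be the average of their empirical measure and the uniform measure on the concentric ball of radius $\sqrt n+1$. Take a $\delta$-cover of the halfspaces of $F$ with respect to $\nu$. Let $V$ be spanned by the functions $\mathbf 1_{H'}P$, where $H'$ is in the cover and $P$ is a polynomial of degree at most $s$.

Consider a unit $\sigma_s(L(x))$. Let $H=\{x\in F:L(x)\ge0\}$, and choose $H'$ in the cover with $\nu(H\triangle H')\le\delta$. The unit agrees with $\mathbf 1_{H'}L^s$ outside $H\triangle H'$, and this set contains at most a $2\delta$ fraction of the inputs in $F$.

Let $x$ be an input in $H\triangle H'$, and put $\rho=\min\{1,\operatorname{dist}(x,\partial H)\}$, with $\rho=1$ if the boundary is empty. If $x\in H\setminus H'$, then $H$ contains a $\frac12+\Omega(\rho)$ fraction of the unit ball about $x$, while $H'$ contains at most half of it. If $x\in H'\setminus H$, the same holds for the complements. Thus $\rho=O(\delta)$, and $|L(x)|\le(n+1)\rho=O(\delta)$. The squared distance of the unit from $V$ is therefore $O(\delta\cdot\delta^{2s})$, as claimed.

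Choose $\delta=\Theta(N^{-1/d})$ so that $\dim V+1\le N/2$; for bounded $N$, take $V=\{0\}$. Let $\Pi$ be the orthogonal projection onto $V$. The conditions $\sum u_i=0$ and $\sum u_i\Pi\phi_i=0$ define a subspace of $\mathbf R^N$ of dimension at least $N/2$. On this subspace,
$$\Big\|\sum u_i\phi_i\Big\|_S^2=\Big\|\sum u_i(\phi_i-\Pi\phi_i)\Big\|_S^2 .$$
The right side is a positive semidefinite form of trace $O(N\delta^{2s+1})$. Some unit vector in the subspace therefore gives it the value $O(\delta^{2s+1})$. □

**Proof of Theorem 2.** We may assume $k\ge4$, since the zero function has loss at most $1$. Form a list of units of polynomial length. For $s=0$, take one unit for each threshold dichotomy of the inputs, as in [15]. For $s\ge1$, take all units whose parameters lie on a grid of spacing $k^{-2s-2}$. An optimal bias is bounded by a constant, so rounding to this grid increases the optimal loss by $O(k^{-2s-2})=O(k^{-\alpha})$. Add the negatives of these units to the list.

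Convex quadratic programming [14] now finds, in polynomial time, a function
$$f_z=v_0+\sum_iz_i\phi_i,\qquad z_i\ge0,\quad\sum_iz_i=1,$$
with loss at most $\operatorname{opt}_k(S)+O(k^{-\alpha})$. Put $N=\lfloor k/2\rfloor$, and split each term into $N$ equal copies, so that $0\le z_i\le1/N$. Fix a rational $\beta$ between $C_1N^{-(2s+1)/d}$ and twice this number, and define
$$\Phi(z)=\operatorname{err}_S(f_z)-\beta\|z\|_2^2 .$$

Call an index *fractional* if $0<z_i<1/N$. While there are at least $N$ fractional indices, apply Lemma 7 to $N$ of them. The function $\Phi$ is concave along the resulting direction $u$. Consider the segment of the line $z+\mathbf Ru$ on which all coordinates lie in $[0,1/N]$, and move to an endpoint where $\Phi$ is smallest. This preserves $\sum z_i$, does not increase $\Phi$, and reduces the number of fractional indices.

The final vector $z'$ has fewer than $N$ fractional coordinates and at most $N$ coordinates equal to $1/N$. Hence $f_{z'}\in\mathcal N_n^{s,k}(1)$. Since $\|z'\|_2^2\le1/N$, the loss has increased in total by at most $\beta/N=O(k^{-\alpha})$.

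Each direction $u$ is found by diagonalizing a rational quadratic form that depends only on $\beta$ and the chosen units. It can thus be taken integral, with bit length bounded by a fixed polynomial. A move multiplies the common denominator of $z$ and $1/N$ by at most the absolute value of one coordinate of $u$. All numbers therefore keep polynomial length. □

### 5.2. Learning with a fixed number of units

**Proof of Theorem 3(2).** Let $\tau=1-1/k$, and let $y_-$ and $y_+$ be the smallest and largest labels. Write the labels as $v_0+\sum v_i\phi_i$. By complementing units on the sample and reordering them, we may assume $v_1\ge\dots\ge v_k\ge0$. Then $\sum_{i\ge2}v_i\le\tau$.

It follows that $\phi_1=1$ on every example with $y>y_-+\tau$, and $\phi_1=0$ on every example with $y<y_+-\tau$. Linear programming finds a threshold unit $\phi$ with these two properties. The labels lie in $[y_-,y_-+\tau]$ where $\phi=0$, and in $[y_+-\tau,y_+]$ where $\phi=1$. Hence
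$$f=y_-+\tau/2+(y_+-y_--\tau)\,\phi$$
is within $\tau/2$ of every label. Its weight is at most $1$, because $0\le y_+-y_-\le1$. □

## 6. Extensions and future work

For $d=n$, the positive instances of Theorem 1 have very small loss, but we do not show that it is zero. If one insists on an exact fit and places no restriction on the inputs in $\mathbf R^n$, our results locate the critical exponent between $1+(2s+1)/n$ and $1+(2s+1)/(n-1)$. We expect the first value to be correct.

We also do not know whether the factor $k^{-\varepsilon}$ can be replaced by a constant. In our reduction it pays for the size of the matching instance and for the separation between its copies.

Finally, Theorem 1 allows the learner much larger output weights, but no additional units. With $3k$ units, a network can touch every test in Section 4.1. It remains open whether a learner with a constant factor more units can compete with the best $k$-unit network to within $k^{-\alpha-\varepsilon}$ on every sample.
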